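# Sensitivity of Optimal Policies in Typical POMDPs: Sharp Exponents and a Transition at Discount Factor 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Models used for planning under uncertainty are estimated from data, and a policy computed from an inexact model gives up some reward when it is executed. For Partially Observable Markov Decision Processes (POMDPs), the known bounds on this loss are linear in the size $\epsilon$ of the parameter error. In a finite MDP, by contrast, a small enough error costs nothing for almost every reward function. In this paper we ask what replaces this fact under partial observability. For multiplicative errors and discount factor $\gamma<1/2$, we show that every POMDP with observation set $Z$ has, for almost every reward function, a loss of at most $\epsilon^{\rho-o(1)}$, where
$$\rho=2+\frac{\log(1/(2\gamma))}{\log(2|Z|)}.$$
This exponent is sharp and does not depend on the numbers of states and actions. For every $\gamma>1/2$ the best exponent drops to 1, and for additive errors it is 1 at every discount factor. If the transition and observation probabilities are also drawn at random, the sharp multiplicative exponent for $\gamma\ge1/2$ is 2.

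## 1 Introduction

POMDPs are used to support decisions in medicine, surveillance and robotics, where the model parameters are rarely known exactly. The usual practice is to solve an estimated model and use the same model to maintain the belief during execution. The rate at which the resulting loss shrinks with the estimation error determines how much is gained by collecting more data.

Ross, Izadi, Mercer and Buckeridge [13] bounded this loss for additive and multiplicative errors in the transition, observation and reward functions. Demirci, Kara and Yüksel [5] give bounds for general state spaces in total variation and Wasserstein distances. For a fixed finite model, these guarantees are linear in the error. Kraske et al. [9] study how much observation error a given policy can tolerate.

Faster rates are known in other settings. In a finite MDP, almost every reward function gives a unique optimal action in each state, so small errors cause no loss. In linear quadratic control the loss is quadratic [10]. Following work on classification [2], Farahmand [7] and Hu, Kallus and Uehara [8] derive fast rates from a margin condition, which says that near ties between actions are rare. The latter authors verify this condition for finite MDPs, and for continuous MDPs whose state distribution has a bounded density, where it gives a quadratic rate. The belief process of a POMDP belongs to neither class. It visits a countable set of beliefs, and the optimal policy may itself steer those beliefs toward a tie.

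In this paper we fix the true POMDP, draw its rewards from a density, and determine the best power of $\epsilon$ that can be guaranteed with probability one. We make no margin, mixing or observability assumption. To our knowledge this question has not been studied. Table 1 summarizes the answer. The main upper bound rests on showing that, for $\gamma<1/2$, an optimal policy can typically approach a tie no faster than bisection, however many actions it has. For $\gamma>1/2$ we construct a tie that no small change of the rewards can break.

**Table 1.** The best exponent that holds almost surely for all POMDPs with $|Z|\ge2$ observations.

| error | random parameters | $\gamma<1/2$ | $\gamma>1/2$ |
|---|---|---|---|
| additive | $R$ | $1$ | $1$ |
| multiplicative | $R$ | $\rho$ | $1$ |
| multiplicative | $R$ and the nonzero entries of $T,O$ | at least $\rho$ | $2$ |

## 2 POMDPs

A POMDP $M$ has finite sets $S$, $A$, $Z$ of states, actions and observations, with $|A|\ge2$. It has transition probabilities $T^a(s,s')$, observation probabilities $O(a,s',z)$, rewards $R(s,a)$, a discount factor $\gamma\in(0,1)$ and an initial belief $b_0$. We call $(S,A,Z,T,O,b_0)$ its *dynamics*. We write $b_h$ for the belief after a history $h$ of actions and observations, $b_t$ for the belief at time $t$, and $\delta_s$ for the point mass at $s$.

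A *plan* $\pi$ assigns an action to every finite sequence of observations. Its vector $\alpha_\pi$ lists its expected discounted reward from each state. Let
$$Q(b,a)=\max\{b\cdot\alpha_\pi:\pi\text{ starts with }a\},\qquad V(b)=\max_aQ(b,a).$$
Both functions are Lipschitz in $b$ for the $\ell_1$ norm, with constant $\|R\|_\infty/(1-\gamma)$. The *gap* $g(b)$ is the difference between the two largest entries of $Q(b,\cdot)$, and is zero at a tie. Let $\pi^*$ be the optimal plan that always takes the first maximizer of $Q(b_t,\cdot)$, and let $P^*$ be the law of histories under $\pi^*$. A plan *reaches* a history if it gives that history positive probability.

Let $\hat M$ differ from $M$ only in $T,O,R$, and put $P_{s,a}(s',z)=T^a(s,s')O(a,s',z)$. Lemma 1 of [13], in the limit of infinite horizon, states that every plan satisfies
$$\|\alpha_\pi-\hat\alpha_\pi\|_\infty\le\frac{\|R-\hat R\|_\infty}{1-\gamma}+\frac{\gamma\|\hat R\|_\infty}{(1-\gamma)^2}\max_{s,a}\|P_{s,a}-\hat P_{s,a}\|_1.\tag{1}$$
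We also use the standard identity obtained by telescoping the Bellman equation:
$$V(b_0)-b_0\cdot\alpha_\pi=E^\pi\sum_{t\ge0}\gamma^t\big(V(b_t)-Q(b_t,a_t)\big).\tag{2}$$

Throughout, $C$ and $\kappa$ are positive constants that may change from line to line. They may depend on the model, but not on $\epsilon$, the time or the history. "Almost every" refers to Lebesgue measure.

## 3 Parameter Perturbations in Typical POMDPs

In this section we bound the loss of an agent that plans and maintains its belief with $\hat M$ while acting in $M$. We use the two error models of [13], with a common tolerance for all parameters.

**Definition:** $\hat M$ is an *$\epsilon$-additive approximation* of $M$ if $|\hat x-x|\le\epsilon$ for every entry $x$ of $T,O,R$. It is an *$\epsilon$-multiplicative approximation* if $|\hat x-x|\le\epsilon|x|$ for every entry. The losses $L^+(\epsilon)$ and $L^\times(\epsilon)$ are the suprema of
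$$V(b_0)-b_0\cdot\alpha_{\hat\pi}$$
over the respective approximations $\hat M$ and all plans $\hat\pi$ optimal at $b_0$ in $\hat M$. The *loss exponent* is
$$\rho^\times(M)=\sup\{r:L^\times(\epsilon)=O(\epsilon^r)\text{ as }\epsilon\to0\},$$
and $\rho^+(M)$ is defined likewise.

By (1), both exponents are at least 1 for every model.

### 3.1 General Bound

We first bound the loss by the probability of meeting a small gap, and then bound that probability for random rewards.

**Lemma 1** *There is a constant $C$ such that, for $\epsilon\le1/2$ and $\eta_t=C(t+1)\epsilon$,*
$$L^\times(\epsilon)\le\sum_{t\ge0}\gamma^t\eta_t\,P^*\big(g(b_t)\le\eta_t\big).$$

**Proof:** Consider a history $h$ of length $t$. Its joint probability with a given final state is a nonnegative combination of products of $2t$ entries of $T$ and $O$. Passing to $\hat M$ multiplies this probability by a factor between $(1-\epsilon)^{2t}$ and $(1+\epsilon)^{2t}$. Hence the same histories are possible in both models, and coordinatewise
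$$\hat b_h\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{2t}b_h\ge(1-4t\epsilon)b_h.$$
It follows that $\|\hat b_h-b_h\|_1\le8t\epsilon$.

If $\hat\pi$ reaches $h$, its continuation is optimal at $\hat b_h$ in $\hat M$. By (1), this continuation is within $\eta_t$ of optimal at $b_h$ in $M$. Now split the loss according to the first history $h$ at which $\hat\pi$ and $\pi^*$ disagree. Such a history contributes at most $\gamma^t\eta_tP^*(h)$. It also has $g(b_h)\le\eta_t$, since two different actions are within $\eta_t$ of optimal there. □

Random coefficients are a familiar means of separating the best solution from the second best [3]. The difficulty here is that the beliefs visited depend on the rewards. A union bound over action sequences costs a factor $|A|^t$. The next lemma replaces this by almost $2^t$.

**Lemma 2** *Let $m\ge2$, $0<\theta<1$ and $\mu>2$. Suppose each node $v$ of the infinite $m$-ary tree carries a map $F_v:\mathbb R^m\to\mathbb R^m$ with*
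$$(1-\theta)\|c-c'\|_\infty\le\|F_v(c)-F_v(c')\|_\infty\le2\|c-c'\|_\infty.\tag{3}$$
*Each $c\in[0,1)^m$ defines a path $v_0(c),v_1(c),\dots$ from the root, which moves from $v$ to the child indexed by the first largest coordinate of $F_v(c)$. For all $t\ge0$ and $\eta>0$, the set of $c$ for which the two largest coordinates of $F_{v_t(c)}(c)$ differ by at most $\eta$ has volume at most $C\eta\mu^t$. The constant depends only on $m,\theta,\mu$.*

**Proof:** Let $n_v(c,r)+1$ be the number of coordinates of $F_v(c)$ within $r$ of the largest. An *$r$-cube* is a half-open dyadic cube of side $r$ in $[0,1)^m$. We use three facts about a node $v$ and an $r$-cube $D$, in which $C_0\ge1$ depends only on $m$ and $\theta$.

(i) *If some $c\in D$ has $n_v(c,4r)\le j$, then the points of $D$ select at most $j+1\le2^j$ children of $v$.* Each coordinate of $F_v$ varies by at most $2r$ on $D$. So a coordinate that is largest somewhere in $D$ is within $4r$ of the largest at $c$.

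(ii) *For dyadic $r'\le r$, the set $\{c\in D:n_v(c,4r')\ge j\}$ meets at most $C_0(r/r')^{m-j}$ of the $r'$-cubes.* The image of this set lies in a box of side $2r$, and each image point has $j+1$ coordinates within $4r'$ of one another. The image is therefore covered by $O((r/r')^{m-j})$ boxes of side $r'$. By (3), the preimage of each box has diameter at most $r'/(1-\theta)$, so it meets boundedly many $r'$-cubes.

(iii) *The set $\{c\in D:n_v(c,\eta)\ge1\}$ has volume at most $C_0\eta r^{m-1}$.* Take a dyadic $r'\in[\eta/4,\eta/2)$. If $r'\le r$, apply (ii) with $j=1$. Otherwise the bound exceeds the volume of $D$.

The branching allowed by (i) will be offset by the saving in (ii). These facts refer to different scales, so we first find scales at which they nearly agree.

Fix an integer $K\ge1$, and put $r_i=2^{-iK}$ and $N=\lceil t/K\rceil$. For $1\le i\le N$, *block $i$* of a path consists of its nodes at depths $(i-1)K,\dots,iK-1$. Given $c$, let $j(i,\ell)$ be the maximum of $n_v(c,4r_{i+\ell})$ over block $i$ of its path. This number lies in $\{0,\dots,m-1\}$ and is nonincreasing in $\ell$. By telescoping, some $\ell\in\{0,\dots,K-1\}$ satisfies
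$$\sum_{i=1}^N\big(j(i,\ell)-j(i,\ell+1)\big)\le mN/K.\tag{4}$$
The *type* of $c$ consists of the least such $\ell$ and the numbers $j_i=j(i,\ell)$ and $j_i'=j(i,\ell+1)$. There are at most $Km^{2N}$ types.

Fix a type. Let $X_i$ be the set of pairs
$$\big(v_{iK}(c),\ \text{the }r_{i+\ell+1}\text{-cube containing }c\big)$$
as $c$ ranges over the points of that type. Then $|X_0|\le r_{\ell+1}^{-m}$.

Consider the points of this type that give one pair in $X_{i-1}$. They lie in a single $r_{i+\ell}$-cube. By (i), they select at most $2^{j_i}$ children at any node of block $i$ that one of them visits. Thus there are at most $2^{Kj_i}$ possibilities for $v_{iK}$. Each possibility determines the $K$ nodes of the block, and each point following it has $n_v(c,4r_{i+\ell+1})\ge j_i'$ at one of these nodes. By (ii), these points occupy at most $KC_02^{K(m-j_i')}$ cubes of the next size. Therefore
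$$|X_i|\le KC_0\,2^{Km}\,2^{K(j_i-j_i')}\,|X_{i-1}|.$$
Put $r=r_{N+\ell+1}\ge2^{-K(N+K)}$. Using (4), we obtain $|X_N|\le r^{-m}(2^mKC_0)^N$.

Since $t\le NK$, each pair in $X_N$ determines $v_t$. Applying (iii) to every pair and summing over types bounds the required volume by
$$C_0K2^{K^2}\,\eta\,\big(2^Km^22^mKC_0\big)^N.$$
Choose $K$ so large that $2^Km^22^mKC_0\le\mu^K$. Since $NK\le t+K$, the lemma follows. □

We apply this lemma by adding a bonus to each action. When $\gamma<1/2$, the immediate bonus outweighs all later ones. The same condition is known to guarantee indexability of restless bandits [1].

**Lemma 3** *Fix $\gamma<1/2$, dynamics with $k=|Z|$, and numbers $\nu>2$ and $0<\xi<1$. For almost every $R$ there are $\kappa,C>0$ such that, for all $t\ge0$ and $\eta>0$:*

*(a) every history $h$ of length $t$ reached by $\pi^*$ has $g(b_h)\ge\kappa(\nu k)^{-t}$;*

*(b) $P^*(g(b_t)\le\eta)\le C\nu^t\eta^{1-\xi}$.*

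**Proof:** Both properties are Borel conditions on $R$. By Fubini's theorem it suffices to fix $R_0$ and prove them for $R(s,a)=R_0(s,a)+c_a$ with almost every $c\in[0,1)^A$.

Put $\theta=\gamma/(1-\gamma)<1$. The value of a plan starting with $a$ is the sum of a constant, $c_a$, and a linear form in $c$ whose coefficients are nonnegative and sum to $\theta$. So for any belief $b$, the map $c\mapsto Q(b,\cdot)-c$ is $\theta$-Lipschitz. Hence $c\mapsto Q(b,\cdot)$ satisfies (3). Fix $\mu\in(2,\nu)$.

For (a), fix a sequence of observations. Label each node of the action tree with the resulting belief, using an arbitrary belief if the history is impossible. Apply Lemma 2 and sum over the $k^t$ possibilities for the first $t$ observations. The set of $c$ for which $\pi^*$ reaches a history of length $t$ with gap at most $\eta$ then has volume at most $C\eta(\mu k)^t$. Letting $\eta\to0$ excludes exact ties. Taking $\eta=(\nu k)^{-t}$ and applying the Borel–Cantelli lemma gives (a).

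For (b), generate each observation from the current belief and action using an independent uniform random variable. Once these variables are fixed, the belief depends only on the action sequence, so Lemma 2 applies. Averaging over the variables gives
$$\int P^*\big(g(b_t)\le\eta\big)\,dc\le C\eta\mu^t.$$
Consequently $\sum_{t,j\ge0}\nu^{-t}2^{j(1-\xi)}P^*(g(b_t)\le2^{-j})$ has a finite integral, and is finite for almost every $c$. Rounding $\eta$ up to a power of two proves (b) for $\eta\le1$. For $\eta>1$ it is trivial. □

### 3.2 Additive Bound

Lemma 1 uses the fact that a multiplicative error changes each early belief only slightly. An additive error can completely change the belief after an unlikely history. As a result, random rewards do not improve the exponent in this case.

**Theorem 1** *For every $\gamma\in(0,1)$ and $\xi>0$, there are dynamics with three states, two actions and two observations such that $\rho^+(M)\le1+\xi$ on a nonempty open set of rewards.*

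**Proof:** The states are $p,p',e$, and the process starts in $p$. Under either action, $p$ stays in place with probability $\lambda$ and otherwise moves to $e$. The other states are absorbing. States $p,p'$ emit 0 and $e$ emits 1. Take any rewards for which one action is strictly better in $p$ and the other is strictly better in $p'$. Actions do not affect the dynamics, so optimal plans maximize the immediate reward.

To form $\hat M$, move probability $\epsilon$ from $p\to e$ to $p\to p'$. After $t\ge1$ zeros, the odds of $p'$ against $p$ in $\hat M$ are at least $\epsilon/\lambda^t$. So $\hat\pi$ plays the action suited to $p'$ at some time $t=\log\epsilon/\log\lambda+O(1)$. In $M$ this history has probability $\lambda^t$ and the state is $p$. By (2),
$$L^+(\epsilon)\ge\kappa(\gamma\lambda)^t\ge\kappa\,\epsilon^{1+\log\gamma/\log\lambda}.$$
Taking $\lambda$ small proves the theorem. □

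### 3.3 Multiplicative Bound

For $\gamma<1/2$ and $k\ge1$, define
$$\rho(\gamma,k)=2+\frac{\log(1/(2\gamma))}{\log(2k)}=1+\frac{\log(k/\gamma)}{\log(2k)}.$$

**Theorem 2** *Let $\gamma<1/2$. For all dynamics and almost every $R$, we have $\rho^\times(M)\ge\rho(\gamma,|Z|)$.*

**Proof:** Put $k=|Z|$, fix $\nu\in(2,1/\gamma)$ and $\xi\in(0,1)$, and let $R$ satisfy Lemma 3. By part (a), term $t$ in Lemma 1 vanishes unless $C(t+1)\epsilon\ge\kappa(\nu k)^{-t}$. This requires
$$t\ge t_\epsilon=(1-o(1))\frac{\log(1/\epsilon)}{\log(\nu k)}.$$
Applying part (b) to the remaining terms gives
$$L^\times(\epsilon)\le C\epsilon^{2-\xi}\sum_{t\ge t_\epsilon}(t+1)^2(\gamma\nu)^t\le\epsilon^{\,2-\xi+\frac{\log(1/(\gamma\nu))}{\log(\nu k)}-o(1)}.$$
Let $\nu\to2$ and $\xi\to0$ along a sequence. □

If the probabilities are random too, a quadratic bound holds at every discount factor. A *support pattern* specifies $S,A,Z,b_0$ and which entries of $T$ and $O$ are positive. The triples $(T,O,R)$ with a given pattern form a relatively open convex subset of an affine space, which we equip with its Lebesgue measure. The following argument adapts a known proof of generic quadratic growth in convex optimization [4].

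**Theorem 3** *For every $\gamma\in(0,1)$ and every support pattern, almost every model with that pattern has $L^\times(\epsilon)=O(\epsilon^2)$.*

**Proof:** Write $J_\pi(M)=b_0\cdot\alpha_\pi$ and $J=\max_\pi J_\pi$. Work in a compact ball of models with the given pattern, on which all positive probabilities are at least $\delta$. The probability $p$ of a trajectory of length $t$ is a constant times a product of $2t$ entries. Its first and second derivatives in a unit direction are therefore at most $(2t/\delta)p$ and $(2t/\delta)^2p$ in absolute value. Summing over trajectories and discounting bounds the second derivatives of $J_\pi$ uniformly in $\pi$. Hence $J(M)+C\|M\|_2^2$ is convex on the ball.

Alexandrov's theorem [6] states that a convex function has a second-order Taylor expansion at almost every point. Let $M$ be such a point. For small $\epsilon$, a multiplicative approximation $M+E$ has the same pattern, and $\|E\|_2=O(\epsilon)$. If $\hat\pi$ is optimal for $M+E$, then
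$$\begin{aligned}J_{\hat\pi}(M)&\ge2J_{\hat\pi}(M+E)-J_{\hat\pi}(M+2E)-C\|E\|_2^2\\&\ge2J(M+E)-J(M+2E)-C\|E\|_2^2\\&\ge J(M)-O(\epsilon^2),\end{aligned}$$
where the last step uses the Taylor expansion. □

## 4 Tightness Results

Here we examine three families of POMDPs. The first shows that the exponent in Theorem 3 cannot be raised for $\gamma\ge1/2$. The second matches Theorem 2. The third shows that random rewards guarantee no exponent above 1 once $\gamma>1/2$.

### 4.1 A Bisection Model

The model has states $u,w_+,w_-$, actions $\sigma=\pm1$ and one observation. The states $w_\pm$ are absorbing. Under action $\sigma$, state $u$ stays in place with probability $\lambda_\sigma$ and otherwise moves to $w_{-\sigma}$. Write $\delta_\pm=\delta_{w_\pm}$, and let $b_0=\frac12\delta_u+\frac14(\delta_++\delta_-)$.

Fix $\lambda$ with $\max(\gamma,1/2)<\lambda<1$. The *nominal* model has
$$\lambda_\pm=\lambda,\qquad R(u,\sigma)=0,\qquad R(w_\pm,\sigma)=\pm\sigma.$$
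Each action thus makes the other more attractive. In any nearby model there is a unique belief $b^\circ$ on $\{w_+,w_-\}$ at which the two immediate rewards agree. Put $\bar\lambda=\max_\sigma\lambda_\sigma$. We show that optimal plans converge to $b^\circ$, by a mechanism resembling expansion in a non-integer base [12].

**Lemma 4** *There are an open neighborhood $\mathcal U$ of the nominal model within its support pattern, and constants $C,N$, with the following property. In every model of $\mathcal U$, every optimal plan satisfies $\|b_t-b^\circ\|_1\le C\bar\lambda^t$ and uses both actions in any $N$ consecutive steps.*

**Proof:** Define
$$\zeta(x)=\delta_u-\tfrac12(\delta_++\delta_-)+\tfrac{(1-\lambda)x}{2}(\delta_+-\delta_-),\qquad f_\sigma(x)=\frac1{\lambda_\sigma}\Big(x-\sigma\frac{1-\lambda_\sigma}{1-\lambda}\Big).$$
Direct calculation gives $\zeta(x)T^\sigma=\lambda_\sigma\zeta(f_\sigma(x))$ and $b^\circ T^\sigma=b^\circ$. Hence
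$$b_t=b^\circ+y_t\zeta(x_t),\qquad 0<y_t\le\bar\lambda^t,\qquad x_{t+1}=f_{\sigma_t}(x_t).$$
The initial point $x_0$ depends continuously on the model and is 0 in the nominal model. All plans have the same value at $b^\circ$. So the optimal actions at $b_t$ are the maximizers of $H_\sigma(x_t)$, where
$$H_\sigma(x)=\max\{\zeta(x)\cdot\alpha_\pi:\pi\text{ starts with }\sigma\}.$$
By (1), $H_\sigma$ is jointly continuous in $x$ and the model.

Consider first the nominal model, with an arbitrary starting point $x_0$. Here $\lambda x_{t+1}=x_t-\sigma_t$, so $2\sigma_tx_t=1+x_t^2-\lambda^2x_{t+1}^2$. It follows that
$$\frac{2\,\zeta(x_0)\cdot\alpha_\pi}{1-\lambda}=2\sum_{t\ge0}(\gamma\lambda)^t\sigma_tx_t=\frac1{1-\gamma\lambda}+x_0^2-\lambda(\lambda-\gamma)\sum_{t\ge1}(\gamma\lambda)^{t-1}x_t^2.$$
The series converge uniformly over plans and bounded $x_0$, because $x_t=O(\lambda^{-t})$ and $\gamma<\lambda$. Thus $\sigma$ maximizes $H_\sigma(x)$ exactly when it minimizes $W(f_\sigma(x))$, where
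$$W(x_0)=\min_\pi\,(1-\gamma\lambda)\sum_{t\ge0}(\gamma\lambda)^tx_t^2$$
is even and continuous.

Let $X=1/(1-\lambda)$, which exceeds $1/\lambda$. If $|x|\ge X$, then $|f_\sigma(x)|\ge X$ for both actions, so $W(x)\ge X^2$. If $|x|<X$, always playing the sign of $x_t$ shows that $W(x)\le\max(x^2,\lambda^{-2})<X^2$. Put $Y=\max(1/\lambda,X-2/\lambda)<X$. Choose $B\in(1/\lambda,X)$ so close to $X$ that $W>Y^2$ on $[B,\infty)$.

We claim that every optimal action maps $[-B,B]$ into $(-B,B)$. By symmetry take $0\le x\le B$. Then $|f_+(x)|<B$ and $f_-(x)>0$. Suppose that $-1$ is optimal and $f_-(x)\ge B$. From $W(f_-(x))\le W(f_+(x))<X^2$ we get $f_-(x)<X$. Hence $-1/\lambda\le f_+(x)<X-2/\lambda$, and
$$W(f_+(x))\le Y^2<W(f_-(x)).$$
This contradiction proves the claim.

By continuity and compactness of $[-B,B]$, the claim also holds in all sufficiently near models. In them $|x_t|\le B$ for all $t$, which gives the convergence rate. Finally, $f_-(x)-x$ and $x-f_+(x)$ are bounded below by a positive constant on $[-B,B]$, uniformly near the nominal model. So runs of a single action have bounded length. □

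**Theorem 4** *For every $\gamma\in(0,1)$ and $\xi>0$, there is a nonempty open set of models with this support pattern on which*
$$\rho^\times(M)\le\max\{2,\ 1+\log_2(1/\gamma)\}+\xi.$$

**Proof:** Take $M\in\mathcal U$ close to the nominal model, and form $\hat M$ by multiplying $R(w_+,+1)$ by $1+\epsilon$. For small $\epsilon$ we have $\hat M\in\mathcal U$. Its indifference belief $\hat b^\circ$ is fixed by both actions, so in the true model
$$Q(\hat b^\circ,-1)-Q(\hat b^\circ,+1)=\epsilon\,\hat b^\circ(w_+)R(w_+,+1)\ge\kappa\epsilon.$$
The two models have the same dynamics. By Lemma 4, the beliefs under $\hat\pi$ satisfy $\|b_t-\hat b^\circ\|_1\le C\bar\lambda^t$. After time $\log\epsilon/\log\bar\lambda+O(1)$, action $+1$ is therefore suboptimal in $M$ by at least $\kappa\epsilon/2$. Yet $\hat\pi$ uses it within $N$ further steps. By (2),
$$L^\times(\epsilon)\ge\kappa\,\epsilon^{1+\log\gamma/\log\bar\lambda}.$$
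Take $\lambda$ close to $\max(\gamma,1/2)$ and the neighborhood small. □

### 4.2 Adding Observations

In the bisection model the actions bring the belief closer to a tie by a factor of almost 2 per step. We now let the observations contribute a further factor of almost $k$. The next lemma converts a small gap into a loss.

**Lemma 5** *Let $\gamma<1/2$ and $|A|=2$. Suppose all rewards are nonzero and $\pi^*$ reaches no tie. If $L^\times(\epsilon)=O(\epsilon^r)$ with $r>1$, then every history $h$ of length $t$ reached by $\pi^*$ satisfies $g(b_h)^{r-1}\ge\kappa\gamma^tP^*(h)$.*

**Proof:** Among the prefixes of $h$, including $h$ itself, let $h'$ have the smallest gap $g'$. Put $\theta=\gamma/(1-\gamma)$, and add $\Delta=2g'/(1-\theta)$ to all rewards of the action that is suboptimal at $h'$. This is an $O(g')$-multiplicative approximation. It raises the $Q$-value of that action by at least $\Delta$ and that of the other by at most $\theta\Delta$, so it reverses the decision at $h'$.

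An optimal plan for the new model must therefore depart from $\pi^*$ at $h'$ or at an earlier prefix. By (2), the first such departure loses at least $g'\gamma^tP^*(h)$. Since $L^\times$ is bounded, $L^\times(\epsilon)\le C\epsilon^r$ for all $\epsilon>0$. Hence $g'\gamma^tP^*(h)\le C(g')^r$, and the result follows from $0<g'\le g(b_h)$. □

**Theorem 5** *For every $\gamma<1/2$, $k\ge1$ and $\xi>0$, there are dynamics with two actions and $k$ observations such that $\rho^\times(M)\le\rho(\gamma,k)+\xi$ on a set of rewards of positive measure.*

**Proof:** For $k=1$ this follows from Theorem 4. Let $k\ge2$. Fix $0<\beta<1/2<\lambda<1$ and an integer $n\ge2$, and put $D=k^n-1$. Label the $k^n$ observation strings of length $n$ by $0,\dots,D-1$ and *stop*.

*The dynamics.* Start from the bisection model with $\lambda_\pm=\lambda$, and let its three states emit uniformly random observations. Add *register states*, each consisting of a bit $e$ and a string of at most $n$ observations. A register state with a nonempty string emits its last symbol. The register stores digits in a probability, as in Rabin's automaton [11]. Under either action it moves as follows.

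1. If the string is shorter than $n$, a uniformly random symbol is appended.
2. If the string has label $d<D$, then with probability $1-\beta^n$ the state moves to $w_+$ or $w_-$, with equal chances. Otherwise the new bit is 1 with probability $(d+e)/D$, and the string is replaced by one independent uniform symbol.
3. If the string has label *stop*, the state moves to $w_+$ if $e=1$ and to $w_-$ if $e=0$.

In the initial belief, take mass $m_0/2$ from each of $w_\pm$ and place it on the register with bit 0 and empty string. The number $m_0\le1/2$ is chosen below.

From every state the next observation is uniform, so each reached history of length $t$ has probability $k^{-t}$. On beliefs supported by $u,w_+,w_-$ the observations carry no information, and $Q$ is the same as in the bisection model.

*The rewards.* Let $\bar b_t$ be the optimal trajectory of the bisection model. By Lemma 3(a) with one observation, there are $\kappa_0>0$ and a bounded set of rewards of positive measure for which that model lies in $\mathcal U$ and $g(\bar b_t)\ge\kappa_0\beta^t$ for all $t$. Use these rewards on $u,w_\pm$, and any rewards in $[1,2]$ on the register.

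Suppose rule 3 has not yet been executed and the actions have agreed with the bisection trajectory. Then the register has posterior mass at most $m_0\beta^{t-n}$, and $\|b_t-\bar b_t\|_1\le2m_0\beta^{t-n}$. Choose $m_0$ so small that this difference cannot close a gap of $\kappa_0\beta^t$. By induction, the optimal actions agree with the bisection trajectory until rule 3 is executed. Using Lemma 3(a) again, discard a null set of rewards so that the hypotheses of Lemma 5 on rewards and ties hold.

*A small gap.* Consider $i$ strings with labels $d_1,\dots,d_i<D$, followed by *stop*. The register then has mass $m_i=m_0\beta^{in}$. The conditional probability that its bit is 1 obeys $p_0=0$ and $p_j=(d_j+p_{j-1})/D$, so $p_i$ can be any multiple of $D^{-i}$ in $[0,1)$. From time $\tau=(i+1)n+1$ onward, as long as the actions agree with the bisection trajectory,
$$b_t=\bar b_t+\omega(\delta_+-\delta_-),\qquad\omega=m_i(p_i-\tfrac12).$$
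By choosing the labels we can place $\omega$ within $m_iD^{-i}$ of any point of $I=[-m_i/2,m_i/2]$.

Let $G(b)=Q(b,+1)-Q(b,-1)$. Let $t\ge\tau$ be the first time at which $\omega\mapsto G(\bar b_t+\omega(\delta_+-\delta_-))$ has a zero in $I$. The quantity $G(b^\circ+\omega(\delta_+-\delta_-))$ is a fixed positive multiple of $\omega$, and $\|\bar b_t-b^\circ\|_1\le C\lambda^t$. By the intermediate value theorem, a zero exists once $\lambda^t\le\kappa m_i$. Since $\log\beta/\log\lambda>1$, we obtain
$$t\le in\,\frac{\log\beta}{\log\lambda}+O(1).$$
At times from $\tau$ to $t-1$, the sign of $G$ is the same for every $\omega\in I$ as for $\omega=0$. The optimal actions therefore still agree with the bisection trajectory, whatever the labels.

Choose the labels to approximate the zero at time $t$. This gives a reached history $h$ with
$$P^*(h)=k^{-t},\qquad g(b_h)\le C(\beta^n/D)^i.$$
Applying Lemma 5 and letting $i\to\infty$ yields
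$$\rho^\times(M)\le1+\frac{\log\beta}{\log\lambda}\cdot\frac{n\log(k/\gamma)}{\log(D/\beta^n)}.$$
The right side tends to $\rho(\gamma,k)$ as $\beta,\lambda\to1/2$ and $n\to\infty$. □

### 4.3 A Tie That Rewards Cannot Break

When $\gamma>1/2$, later steps can carry more weight than the current one. We use this to build two optimal plans that start with different actions but use every state-action pair with the same discounted frequency.

**Theorem 6** *For every $\gamma\in(1/2,1)$ and $\xi>0$, there are dynamics with eight states, three actions and two observations such that $\rho^\times(M)\le1+\xi$ on a nonempty open set of rewards.*

**Proof:** Fix $\lambda\in(0,1)$ and put
$$q=1-\frac1{2\gamma},\qquad x_*=\frac{\gamma q}{1+\gamma q}=\frac{2\gamma-1}{2\gamma+1}.$$
Then $\gamma(1-q)=1/2$ and $0<x_*<1/3$. The actions are $0,+1,-1$, and the process starts in state $p$. Table 2 lists the *permitted* state-action pairs and their transitions. All other pairs leave the state unchanged.

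**Table 2.** The permitted pairs, for $\sigma=\pm1$.

| state | action | next state (probability) |
|---|---|---|
| $p$ | $0$ | $p\ (\lambda/2)$, $p'\ ((1-\lambda)/2)$, $s'\ (1/2)$ |
| $p'$ | $0$ | $p'\ (1/2)$, $s'\ (x_*/2)$, $s\ ((1-x_*)/2)$ |
| $s$ | $\sigma$ | $s\ (1-q)$, $s'\ (q)$ |
| $s'$ | $\sigma$ | $v_{-\sigma}\ (1)$ |
| $v_\sigma$ | $\sigma$ | $v_\sigma\ (1-q)$, $v'_\sigma\ (q)$ |
| $v'_\sigma$ | $\sigma$ | $v'_\sigma\ (1)$ |

After action 0, the observation is 0 if the new state is $p$ or $p'$, and 1 otherwise. After action $\pm1$, it is 1 if the new state is $s'$ or $v'_\pm$, and 0 otherwise. Give the permitted pairs any rewards in $(-1,1)$, and the others any rewards below $-4/(x_*(1-\gamma))$.

Call a plan *safe* if it uses only permitted pairs, with probability one. A safe plan plays 0 until it first observes 1. With probability $2^{-t-1}$ this happens after exactly $t$ zeros. The belief is then $b^{x_t}$, where
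$$b^x=x\delta_{s'}+(1-x)\delta_s,\qquad x_t=x_*+(1-x_*)\lambda^t.$$
At $b^x$ the plan chooses a sign $\sigma$, and there are two cases.

- If it next observes 1, the state is known to be $s'$. It chooses a sign once more, and all later actions are forced.
- If it next observes 0, the belief is supported on $s$ and $v_{-\sigma}$, with weight at least $x$ on $v_{-\sigma}$. It must play $-\sigma$, and further zeros leave the belief unchanged. The first 1 transfers the same weights to $s'$ and $v'_{-\sigma}$, so it must play $-\sigma$ again. The next observation reveals whether the state is $v_\sigma$ or $v'_{-\sigma}$, and all later actions are forced.

Suppose $x\ge x_*/2$. At every belief just described, an action that can produce a nonpermitted pair does so with probability at least $x_*/2$. Its value is then below $-1/(1-\gamma)$, which safe play exceeds. Hence all optimal plans are safe.

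Let $U_\sigma$ be the value, from $s'$, of playing $\sigma$ once and then $-\sigma$ forever. The best safe plan that starts with $\sigma$ at $b^x$ has value $U_\sigma$ from $s'$. Since $\gamma(1-q)=1/2$, its value from $s$ is
$$R(s,\sigma)+\gamma q\max(U_+,U_-)+\sum_{j\ge1}2^{-j}\big(R(s,-\sigma)+\gamma q\,U_{-\sigma}\big).$$
The weights $2^{-j}$ sum to 1, so the rewards in $s$ cancel when we compare the two signs:
$$Q(b^x,+1)-Q(b^x,-1)=(1+\gamma q)(U_+-U_-)(x-x_*).\tag{5}$$
Thus the actions tie at $x_*$ for all the rewards under consideration. Restrict to the nonempty open set on which $U_+>U_-$. Then $+1$ is the unique optimal action at every $b^{x_t}$.

Form $\hat M$ by replacing $x_*$ with $\hat x=(1-\epsilon)x_*$ in the row of $p'$, where $\epsilon\le1/2$. Since $x_*<1/3$, this is an $\epsilon$-multiplicative approximation. Its optimal plans are safe, and (5) holds for it with the same threshold $x_*$. However, the agent now computes
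$$\hat x_t=\hat x+(1-\hat x)\lambda^t.$$
Let $t$ be the first time with $\lambda^t\le\epsilon x_*$. Then $\hat x_t<x_*$, so $\hat\pi$ plays $-1$ after $t$ zeros and a one. By (2) and (5),
$$L^\times(\epsilon)\ge\kappa(\gamma/2)^{t+1}\lambda^t\ge\kappa\,\epsilon^{1+\log(\gamma/2)/\log\lambda}.$$
Taking $\lambda$ small proves the theorem. □

Theorems 1, 4 and 6 extend to larger observation sets by adding observations that are never emitted. This completes Table 1.

## 5 Discussion

Multiplicative errors arise naturally from sampling. Suppose every row of $T$ and $O$, and every reward, is estimated by the mean of $n$ independent bounded samples, and that all mean rewards are nonzero. Zero probabilities are estimated exactly. By Hoeffding's inequality and the Borel–Cantelli lemma, the multiplicative error is almost surely $O(\sqrt{\log n/n})$. The linear bounds then give a loss of $n^{-1/2+o(1)}$. For almost every model, Theorem 3 improves this to $O(\log n/n)$. For $\gamma<1/2$ and almost every reward, Theorem 2 gives $n^{-\rho/2+o(1)}$, which is summable. In that case an agent that replans after each new round of samples suffers only a finite total loss over infinitely many episodes.

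For discount factors close to one, it matters which parameters are typical. Hand-built models often contain exact relations among their probabilities. Theorem 6 shows that such relations can keep the loss nearly linear even after the rewards are perturbed, whereas Theorem 3 shows that perturbing the probabilities too restores a quadratic bound.

Our results concern the loss of the policy. The optimal value itself generally changes to first order in the error, so they are consistent with the linear behavior reported in [13]. They are also asymptotic: the constants depend on the true model, unlike the explicit constants in (1).

Three cases remain open. For random rewards and multiplicative errors, we have not determined the exponent at exactly $\gamma=1/2$, or for $\gamma>1/2$ with a single observation. For fully random models with $\gamma<1/2$, the exponent $\rho(\gamma,|Z|)$ is sharp when $|Z|=1$ by Theorem 4. We do not know whether it is sharp for such models when $|Z|\ge2$, since Theorem 5 uses exactly uniform observations.

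## 6 Conclusion

In this paper we determined how fast the loss from planning with an inexact POMDP vanishes when the rewards are typical. For additive errors, no exponent above 1 can be guaranteed. For multiplicative errors, the sharp exponent is $2+\log(1/(2\gamma))/\log(2|Z|)$ below discount factor $1/2$, and it falls to 1 above that value when there are at least two observations. In the latter range, making the probabilities typical as well raises the sharp exponent to 2.

## References

[1] N. Akbarzadeh and A. Mahajan (2022). Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. *Advances in Applied Probability*. arXiv:2008.06111, Proposition 2.

[2] J.-Y. Audibert and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2).

[3] R. Beier and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4).

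[4] J. Bolte, A. Daniilidis and A. S. Lewis (2011). Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research*, 36(1).

[5] Y. E. Demirci, A. D. Kara and S. Yüksel (2025). Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658.

[6] L. C. Evans and R. F. Gariepy (1992). *Measure Theory and Fine Properties of Functions*, Section 6.4. CRC Press.

[7] A.-m. Farahmand (2011). Action-gap phenomenon in reinforcement learning. In *Advances in Neural Information Processing Systems*.

[8] Y. Hu, N. Kallus and M. Uehara (2021). Fast rates for the regret of offline reinforcement learning. arXiv:2102.00479.

[9] B. Kraske, Q. H. Ho, F. Rossi, M. Lahijanian and Z. Sunberg (2026). Robustness analysis of POMDP policies to observation perturbations. arXiv:2604.21256.

[10] H. Mania, S. Tu and B. Recht (2019). Certainty equivalence is efficient for linear quadratic control. In *Advances in Neural Information Processing Systems*.

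[11] M. O. Rabin (1963). Probabilistic automata. *Information and Control*, 6(3).

[12] A. Rényi (1957). Representations for real numbers and their ergodic properties. *Acta Mathematica Academiae Scientiarum Hungaricae*, 8.

[13] S. Ross, M. Izadi, M. Mercer and D. Buckeridge (2009). Sensitivity analysis of POMDP value functions. In *International Conference on Machine Learning and Applications*.
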